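# Online Sequential Decision-Making with Random Delays and No Time Stamps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which the losses are adversarial, the delays are i.i.d., and feedback carries no time stamp. Existing guarantees for this problem grow with the mean delay. We show that, for non-increasing delay laws, the minimax regret is governed by a smaller quantity: the least integer $L$ with $L\cdot\Pr[\text{delay}\le L]^2\ge1$. The regret is of order $\sqrt{LT}$ for convex losses and $L\ln T$ for strongly convex losses. The bounds match up to constants under a regularity condition that allows infinite mean, and up to logarithms of the maximum delay for every bounded non-increasing law.

For delays uniform on $\{1,\dots,d\}$, the optimal rates are $d^{1/3}\sqrt T$ and $d^{2/3}\ln T$, improving on $\sqrt{dT}$ and $d\ln T$. Our algorithms filter the sums of arriving gradients. Our lower bounds hold for all algorithms, even when entire loss functions are revealed. For bounded delays and long horizons, the convex guarantee extends to every norm.

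## 1 Introduction

Orders are filled, advertisements convert and remote workers report back after waits that vary from one decision to the next. Often a report does not say which decision it concerns. Online convex optimization (OCO) with unknown delays models this situation. In iteration $t$ an agent chooses $x_t$ from a convex set $\mathcal X$, an adversary answers with a convex loss $f_t$, and feedback on $f_t$ arrives $d_t$ iterations later without its index. Performance is measured by

$$\operatorname{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(x^*),$$

where $x^*$ is the best decision in hindsight.

Wu, Huang and Liu [1] treat this problem in general norms, with feedback consisting of functions, gradient maps or gradient values. They obtain regret $O(\sqrt{D_T})$ for convex losses and $O(d\ln T)$ under relative strong convexity, where $D_T$ is the total delay and $d$ the maximum delay. These rates are optimal for worst-case delays. Their experiments, however, draw the delays at random between $1$ and $d$. This suggests a question:

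> *When unknown delays are random, how much delay must the agent pay for?*

Some random delays are short, so each batch of feedback may contain recent information. Without time stamps, the agent cannot pick that information out. Suppose the adversary repeats one loss for $\ell$ iterations. Roughly $\ell F(\ell)$ reports on it arrive during this period, where $F$ is the distribution function of the delay. They are mixed with about $\ell$ older reports, whose sum fluctuates by $\sqrt\ell$. The repetition therefore becomes visible when $\ell F(\ell)^2\approx1$.

We prove that this detection threshold determines the regret. Our contributions are as follows.

- We give an algorithm, Follow the Filtered Leader, whose regret depends on the threshold $L$ in place of the mean delay. It uses only the sum of the gradient values in each batch.
- We extend its convex guarantee to arbitrary norms and regularizers for bounded delays, at an additive cost independent of $T$.
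- We prove lower bounds of order $\sqrt{LT}$ and $L\ln T$ for every agent and for all three feedback types of [1].

The table shows some consequences for large $T$.

| Delay law | Bounds from total delay or backlog, at best | Minimax regret |
|---|---|---|
| Uniform on $\{1,\dots,d\}$, or geometric with mean $d$ | $\sqrt{dT}$ and $d\ln T$ | $d^{1/3}\sqrt T$ and $d^{2/3}\ln T$ |
| Tail of order $(d/j)^\alpha$, $0<\alpha\le1$ (Example 3) | $\omega(\sqrt T)$ and $\omega(\ln T)$ | $d^{\frac{\alpha}{2\alpha+1}}\sqrt T$ and $d^{\frac{2\alpha}{2\alpha+1}}\ln T$ |

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 present the algorithms, Section 6 proves the lower bounds, and Section 7 concludes. The lemmas are proved in the appendix.

## 2 Related Work

### 2.1 The Standard OCO

Without delays, the minimax rates are $\sqrt T$ for convex losses and $\ln T$ for strongly convex losses [2]. We use the same game, in which the adversary sees each decision before choosing the loss.

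We borrow three devices from this literature. Handling constraints by a distance penalty, and centering at the running average to exploit curvature, come from Cutkosky and Orabona [3]. Playing the gradient of a smoothed potential follows Abernethy, Lee, Sinha and Tewari [4].

### 2.2 The Delayed OCO

Weinberger and Ordentlich [5] settled fixed delays, using repeated losses for the lower bound. Joulani, György and Szepesvári [6] treated varying, time-stamped delays. Without time stamps, Quanrud and Khashabi [7] proved $O(\sqrt{D_T})$ and Wan, Tu and Zhang [8] proved $O(d\ln T)$. The paper [1] extends both to general norms.

Qiu, Esposito and Zhang [9] improved the strongly convex bound to $O(\ln T+\min\{\sigma_{\max}\ln T,\sqrt{D_T}\})$, where $\sigma_{\max}$ is the largest backlog. Ryabchenko, Attias and Roy [10] recover these rates through a general reduction and add the skipping of long delays. For uniform delays and large $T$, all these guarantees remain of order $\sqrt{dT}$ and $d\ln T$.

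Random delays have also been studied with stochastic rewards. Lancewicki et al. [11] obtain bandit bounds in terms of delay quantiles, and Pike-Burke et al. [12] handle anonymous aggregated rewards. In those models an old observation is as useful as a recent one, which is false for adversarial losses.

The closest algorithmic idea is due to Mitliagkas et al. [13]. They counteract geometric staleness in stochastic gradient descent with negative momentum, analyze expected iterates, and suggest a control-theoretic treatment. Our filter uses the scattering transformation, which Anderson and Spong [14] applied to delayed control loops. Our adversary hides its signal in other traffic, much like the informed trader of Kyle [15]. To our knowledge, neither the regret bounds below nor the matching lower bounds were known.

## 3 Formal Notations

Let $\mathcal X\subset\mathbb R^n$ be compact and convex. Let $p=(p_j)_{j\ge1}$ be a probability law known to the agent, with $F(j)=\sum_{i\le j}p_i$. Iteration $t$ proceeds as follows.

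1. The agent receives the feedback of the iterations $\mathcal F_t=\{k:k+d_k=t\}$ as an unordered, unlabeled multiset.
2. The agent chooses $x_t\in\mathcal X$.
3. Having seen $x_1,\dots,x_t$, the adversary chooses a convex loss $f_t$.
4. The delay $d_t\sim p$ is drawn independently of everything so far.

The feedback of iteration $k$ is one of $f_k$, $\nabla f_k$ or $g_k=\nabla f_k(x_k)$, with the type fixed throughout. The norm is Euclidean except in Section 5, and $\Pi$ is the projection onto $\mathcal X$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** The *effective delay* and the *tail factor* of $p$ are

$$L=\min\{j\ge1: jF(j)^2\ge1\},\qquad \Gamma=1+\sum_{i\ge0}(i+1)v_i,\quad\text{where } v_i=\frac{\sqrt{1-F(2^iL)}}{\sqrt L\,F(2^iL)}.$$

The *median delay* is $M=\min\{j:F(j)\ge1/2\}$.

Since $v_i\le1$, every law supported on $\{1,\dots,d\}$ has $\Gamma\le1+\log_2^2(2d)$.

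Write $\operatorname{odds}(j)=F(j)/(1-F(j))$, and call $p$ *$\theta$-regular* if $\operatorname{odds}(2j)\ge\theta\operatorname{odds}(j)$ for all $j$, where $\theta>1$. For such a law,

$$v_i^{-2}=L\,F(2^iL)\operatorname{odds}(2^iL)\ge\theta^iLF(L)^2\ge\theta^i,$$

so $\Gamma$ is bounded in terms of $\theta$ alone.

**Assumption 1.** The law satisfies $1>p_1\ge p_2\ge\cdots$ and $\Gamma<\infty$.

**Assumption 2.** We have $0\in\mathcal X$, and $\|x\|\le R$ and $\|\nabla f_t(x)\|\le G$ for all $x\in\mathcal X$ and all $t$.

The following laws satisfy Assumption 1 for $d\ge2$.

**Example 1.** The uniform law on $\{1,\dots,d\}$ is $2$-regular, with $L=\lceil d^{2/3}\rceil$.

**Example 2.** The geometric law $F(j)=1-(1-1/d)^j$ is $2$-regular, with $L=\Theta(d^{2/3})$.

**Example 3.** For $0<\alpha\le1$, the law $F(j)=j^\alpha/(d^\alpha+j^\alpha)$ has infinite mean. It is $2^\alpha$-regular, with $L=\Theta(d^{2\alpha/(2\alpha+1)})$.

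## 4 Follow the Filtered Leader

The delayed leader of [1] gives equal weight to all received feedback. We instead give weight $w_j$ to feedback that *arrived* $j$ iterations ago. This requires no time stamps.

Let $P(z)=\sum_jp_jz^j$, and let $\oint$ denote the average over the unit circle. On the circle, define

$$s=|1-z|,\qquad N=1-|P|^2,\qquad \beta=\frac{\sqrt{LN}\,s}{|P|}.$$

Here $|P|$ measures how well a frequency survives the delays, and $N$ is the noise the delays add at that frequency. Set

$$J=\oint\frac{\ln(1+\beta)}{s^2},\qquad \tau=1+2J,\qquad \Lambda=\tau\Big(1+\frac J{2L}\Big).$$

**Lemma 1.** *Under Assumption 1, $J\le C\Gamma L$. Consequently $\Lambda\le C\Gamma^2L$.*

The function $|P|+\sqrt{LN}\,s$ is continuous and positive on the circle. Let $h$ be the outer function with modulus equal to its reciprocal, and define the weights by

$$h(z)=\exp\Big(-\oint\frac{\zeta+z}{\zeta-z}\ln\big(|P|+\sqrt{LN}\,s\big)(\zeta)\Big),\qquad W(z)=\sum_{j\ge0}w_jz^j=\frac{\tau h(z)}{1-h(z)P(z)}.$$

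The weights are real and depend only on $p$. We put $w_j=0$ for $j<0$.

> **Algorithm 1: Follow the Filtered Leader (FTFL).** In iteration $t$:
>
> 1. Compute
> $$Y_t=\sum_{k\in\mathcal F_t}g_k+\sum_{k<t}p_{t-k}c_k,\qquad \hat S_t=\sum_{j\le t}w_{t-j}Y_j.\tag{1}$$
> 2. For convex losses, set $y_t=-\eta\hat S_t$. For $\gamma$-strongly convex losses, set $y_1=0$ and then $y_t=\bar x_{t-1}-\hat S_t/(\gamma(t-1))$, where $\bar x_t=\frac1t\sum_{k\le t}x_k$.
> 3. Play $x_t=\Pi(y_t)$ and record $c_t=G(y_t-x_t)/\|y_t-x_t\|$, with $c_t=0$ if $y_t=x_t$.

Write $a_t=g_t+c_t$, $S_t=\sum_{k\le t}a_k$ and

$$Q_t=\tfrac12\|S_t\|^2-\sum_{k\le t}\langle a_k,\hat S_k\rangle.$$

The usual analysis bounds the distance between delayed and undelayed iterates in every iteration. We bound only the total correlation between that error and the gradients. This matters for uniform delays, where a zero-mean gradient sequence of period $d$ has zero expected arrivals in steady state, although its partial sums can be of order $d$.

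**Lemma 2.** *Let Assumption 1 hold. Let $g_t,c_t$ be any bounded random vectors such that $d_t$ is independent of $\big((g_k,c_k)_{k\le t},(d_k)_{k<t}\big)$, and define $\hat S_t$ by (1). Then for every $T$,*

$$\mathbb E\,Q_T\le\frac\tau2\sum_{t\le T}\mathbb E\Big[\|a_t\|^2+\frac J{2L}\|g_t\|^2\Big].$$

For FTFL we have $\|a_t\|\le2G$, so

$$\mathbb E\,Q_t\le2\Lambda G^2t\quad\text{for all }t.\tag{2}$$

The projection property gives $\langle c_t,y_t-x^*\rangle\ge G\|y_t-x_t\|$, and therefore

$$\langle g_t,x_t-x^*\rangle\le\langle a_t,y_t-x^*\rangle.\tag{3}$$

### 4.1 Sublinear Regret for General Convexity

**Theorem 1.** *Under Assumptions 1 and 2, FTFL with $\eta=R/(2G\sqrt{\Lambda T})$ satisfies*

$$\mathbb E\operatorname{Reg}_T\le2GR\sqrt{\Lambda T}\le C\,\Gamma GR\sqrt{LT}.$$

*Proof.* By convexity and (3),

$$\operatorname{Reg}_T\le\underbrace{\sum_t\langle a_t,-\eta S_{t-1}-x^*\rangle}_{\text{normal term}}+\underbrace{\eta\sum_t\langle a_t,S_{t-1}-\hat S_t\rangle}_{\text{delayed term}}.$$

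We have $2\sum_t\langle a_t,S_{t-1}\rangle=\|S_T\|^2-\sum_t\|a_t\|^2$. Hence the normal term is at most $R^2/(2\eta)+\frac\eta2\sum_t\|a_t\|^2$, and the delayed term equals $\eta Q_T-\frac\eta2\sum_t\|a_t\|^2$. Add the two and apply (2). ∎

**Corollary 1.** *The expected regret is $O(GR\,d^{1/3}\sqrt T)$ in Examples 1 and 2. It is $O_\alpha(GR\,d^{\alpha/(2\alpha+1)}\sqrt T)$ in Example 3.*

*Remark.* Equal weights do not give this improvement. Take uniform delays, $\mathcal X=[-1,1]$ and $T$ a multiple of $4d$. Consider the delayed regularized leader $x_t=\Pi(-\eta\sum_{k+d_k\le t}g_k)$ with $\eta\le1/(2d)$. Constant gradients cost it $\Omega(\min\{T,1/\eta\})$. Now repeat the sign pattern $(+)^d(-)^{2d}(+)^d$. No projection occurs, and the expected regret is

$$\frac{\eta T}2+\eta\sum_{j=1}^d\Big(1-\frac jd\Big)\sum_{t>j}g_tg_{t-j}=\Omega(\eta dT),$$

because the inner sum is at least $T(1-j/d)-j$. One of these two sequences forces regret $\Omega(\sqrt{dT})$.

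### 4.2 Logarithmic Regret for Strong Convexity

**Theorem 2.** *Under Assumptions 1 and 2, if every $f_t$ is $\gamma$-strongly convex, then FTFL satisfies*

$$\mathbb E\operatorname{Reg}_T\le\frac{2\Lambda G^2}{\gamma}(2+\ln T)\le\frac{C\,\Gamma^2LG^2}\gamma(1+\ln T).$$

*Proof.* Put $\bar x_0=0=\bar x_1$. Strong convexity and (3) give

$$\operatorname{Reg}_T\le\sum_t\langle a_t,\bar x_{t-1}-x^*\rangle-\frac\gamma2\sum_t\|x_t-x^*\|^2-\sum_{t\ge2}\frac{\langle a_t,\hat S_t\rangle}{\gamma(t-1)}.\tag{4}$$

Let $\delta_t=\bar x_t-\bar x_{t-1}$. Summation by parts and the running-variance identity yield

$$\sum_t\langle a_t,\bar x_{t-1}-x^*\rangle=\langle S_T,\bar x_T-x^*\rangle-\sum_{t\ge2}\langle S_t,\delta_t\rangle,$$

$$\sum_t\|x_t-x^*\|^2=T\|\bar x_T-x^*\|^2+\sum_{t\ge2}t(t-1)\|\delta_t\|^2.$$

By Young's inequality, the first two terms of (4) total at most

$$\frac{\|S_T\|^2}{2\gamma T}+\sum_{t=2}^T\frac{\|S_t\|^2}{2\gamma t(t-1)}.$$

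For the last term, use $\hat S_1=0$ and $\frac1{k-1}=\frac1T+\sum_{t=k}^T\frac1{t(t-1)}$. We obtain

$$\operatorname{Reg}_T\le\frac{Q_T}{\gamma T}+\sum_{t=2}^T\frac{Q_t}{\gamma t(t-1)}.$$

Taking expectations and applying (2) proves the claim. ∎

**Corollary 2.** *For $T\ge2$, the expected regret is $O(G^2\gamma^{-1}d^{2/3}\ln T)$ in Examples 1 and 2. It is $O_\alpha(G^2\gamma^{-1}d^{2\alpha/(2\alpha+1)}\ln T)$ in Example 3.*

*Remark.* In Example 3 with $\alpha<1$, the expected backlog grows like $T^{1-\alpha}$, yet the regret is logarithmic.

## 5 Filtered Mirror Descent

Let $\|\cdot\|$ now be any norm, and suppose $\|g_t\|_\star\le G$. Let $\psi:\mathcal X\to[0,\Psi]$ be continuous and $\sigma$-strongly convex, with conjugate $\psi^*(u)=\max_{x\in\mathcal X}\{\langle u,x\rangle-\psi(x)\}$. The conjugate is $1/\sigma$-smooth in the dual norm and has gradients in $\mathcal X$.

Convolve $\psi^*$ with a smooth, compactly supported probability density, narrow enough that the result $\Phi$ satisfies $|\Phi-\psi^*|\le\Psi/2$. Then $\Phi$ has bounded third derivatives, and

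$$\nabla\Phi\in\mathcal X,\qquad 0\le\langle u,\nabla^2\Phi\,u\rangle\le\|u\|_\star^2/\sigma.\tag{5}$$

**Lemma 3.** *Under Assumption 1, $w_j\to1$ as $j\to\infty$.*

If the delays are at most $d$, we may therefore fix an integer $B$ with

$$d\Big(d+\sum_{0\le j<B}|1-w_j|\Big)\le B/2.\tag{6}$$

> **Algorithm 2: Filtered Mirror Descent (FMD).** Divide time into epochs of length $B$, and let $Y_t=\sum_{k\in\mathcal F_t}g_k$. In the epoch starting at $t_0$, play
> $$x_t=\nabla\Phi(-\eta\tilde S_t),\qquad \tilde S_t=\sum_{j\le t_0}Y_j+\sum_{t_0<j\le t}w_{t-j}Y_j.$$

**Theorem 3.** *Under Assumption 1 with delays at most $d$, FMD with $\eta=\sqrt{2\sigma\Psi/(\Lambda G^2T)}$ satisfies*

$$\mathbb E\operatorname{Reg}_T\le3G\sqrt{\Psi\Lambda T/\sigma}+C_0.$$

*The constant $C_0$ may depend on $p$, $G$, $\mathcal X$, $\psi$ and the norm, but not on $T$ or the losses.*

*Proof.* Let $S_t=\sum_{k\le t}g_k$ and $x_t^\circ=\nabla\Phi(-\eta S_{t-1})$. Then

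$$\operatorname{Reg}_T\le\underbrace{\sum_t\langle g_t,x_t^\circ-x^*\rangle}_{\text{normal term}}+\underbrace{\sum_t\langle g_t,x_t-x_t^\circ\rangle}_{\text{delayed term}}.$$

By (5),

$$\Phi(-\eta S_t)\le\Phi(-\eta S_{t-1})-\eta\langle g_t,x_t^\circ\rangle+\frac{\eta^2G^2}{2\sigma}.$$

Also $\Phi(0)\le\Psi/2$ and $\Phi(-\eta S_T)\ge-\eta\langle S_T,x^*\rangle-3\Psi/2$. Thus the normal term is at most $2\Psi/\eta+\eta G^2T/(2\sigma)$.

For the delayed term, fix an epoch and put $H=\nabla^2\Phi(-\eta S_{t_0-1})$. The error $e_t=S_{t-1}-\tilde S_t$ equals

$$e_t=\sum_{t_0\le k<t}(1-w_{t-k-d_k})g_k+\sum_{k<t_0<k+d_k}(1-w_{t-k-d_k})g_k=:e_t'+e_t''.$$

Both $e_t$ and $S_{t-1}-S_{t_0-1}$ are bounded independently of $T$. Hence $x_t-x_t^\circ=\eta He_t+O(\eta^2)$.

Apply Lemma 2 to the vectors $H^{1/2}g_t$ of this epoch, with $c_t=0$. Together with (5), this bounds $\mathbb E\sum_t\langle g_t,He_t'\rangle$ by $(\Lambda-1)G^2/(2\sigma)$ times the epoch length. The sum defining $e_t''$ has fewer than $d$ terms, so (5) and (6) give $\sum_t\langle g_t,He_t''\rangle\le BG^2/(2\sigma)$.

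Summing over epochs,

$$\mathbb E\operatorname{Reg}_T\le\frac{2\Psi}\eta+\frac{\eta(\Lambda+1)G^2T}{2\sigma}+O(\eta+\eta^2T).$$

Since $\Lambda\ge1$ and $\eta^2T$ is constant, the theorem follows. ∎

**Corollary 3.** *Up to the additive constant, uniform delays give regret $O(G\,d^{1/3}\sqrt{T\ln n})$ on the simplex with the entropic regularizer. On an $\ell_q$ ball of radius $R$, with $1<q\le2$ and $\psi=\frac12\|\cdot\|_q^2$, they give $O(GR\,d^{1/3}\sqrt{T/(q-1)})$.*

*Remark.* In each of the three geometries of [1], the factor $d^{1/2}$ in the leading term thus becomes $d^{1/3}$.

## 6 The Masked Adversary

In this section $p$ is an arbitrary law unless stated otherwise. Let $r_j=p_j/\Pr[d_1\ge j]$ be its hazard rate, with $0/0=0$, and let $\chi=\sum_jp_jr_j$. Call an integer $\ell\ge1$ *admissible* if

$$(\ell-1)\big(\chi+F(\ell-1)^2\big)\le1/132.$$

Every admissible $\ell$ satisfies $\ell\le M$.

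**Lemma 4.** *If $p$ is non-increasing, then $\ell=\lceil L/660\rceil$ is admissible.*

Repeating a random loss, as in [5], is not enough here: even slight predictability would give the agent a profit linear in $T$. Our adversary subtracts the predictable part exactly.

Divide time into blocks of admissible length $\ell$. At the start $t_0$ of each block, draw a fresh fair sign $\varepsilon$. For $t$ in the block, let

$$\mathcal H_t=\sigma(x_1,\dots,x_t,\ \xi_1,\dots,\xi_{t_0-1}),\qquad m_t=\mathbb E[\varepsilon\mid\mathcal H_t].$$

Using fresh randomness, the adversary draws $\xi_t\in\{\pm1\}$ with mean

$$\mu_t=o_t+(\varepsilon-m_t)/8\in[-1/2,1/2].$$

Here $o_t\in[-1/4,1/4]$ is an $\mathcal H_t$-measurable offset specified below. For a given agent, this defines the process recursively. In both applications, the feedback of iteration $t$ is a fixed function of $\xi_t$.

Call a block *good* if it is complete and $t_0\ge M$.

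**Lemma 5.** *In a good block, $\mathbb E\,m_t^2\le1/2$ for every $t$.*

By construction $\mathbb E[\xi_t\mid\mathcal H_t]=o_t$. The block sums $Z_b=\sum_{t\in\text{block }b}(\xi_t-o_t)$ are therefore martingale differences, with $|Z_b|\le5\ell/4$. In a good block,

$$\mathbb E[\varepsilon Z_b]=\frac18\sum_t(1-\mathbb E\,m_t^2)\ge\frac\ell{16},\qquad\text{so}\qquad \mathbb E Z_b^2\ge\frac{\ell^2}{256}.\tag{7}$$

### 6.1 Lower Bound for General Convexity

**Theorem 4.** *Let $\ell$ be admissible, $T\ge4M$ and $\mathcal X=[-R,R]$. For each feedback type and every randomized agent, some adversary using $G$-Lipschitz linear losses forces*

$$\mathbb E\operatorname{Reg}_T\ge c\,GR\sqrt{\ell T}.$$

*For non-increasing $p$, this holds with $L$ in place of $\ell$.*

*Proof.* Take $o_t=0$ and $f_t(x)=G\xi_tx$. Then $\mathbb Ef_t(x_t)=0$, so the expected regret is $GR\,\mathbb E|Z|$, where $Z=\sum_bZ_b$.

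Good blocks cover at least $T-3M\ge T/4$ iterations. Thus (7) gives $\mathbb EZ^2\ge\ell T/1024$. Azuma's inequality gives $\mathbb EZ^4\le C(\ell T)^2$. By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c\sqrt{\ell T}.$$

The last assertion follows from Lemma 4. ∎

*Remark.* The absence of time stamps is essential. With stamps, one can use the standard importance weights $\hat g_k=g_k\mathbf 1[d_k\le j]/F(j)$ and play $\Pi(-\eta\sum_{k\le t-j}\hat g_k)$. These estimates are unbiased, with $\mathbb E\|\hat g_k\|\le G$ and $\mathbb E\|\hat g_k\|^2\le G^2/F(j)$. The usual fixed-delay analysis then gives $O(GR\sqrt{(j+1/F(j))T})$. For uniform delays and $j\approx\sqrt d$, this is $O(GR\,d^{1/4}\sqrt T)$, below the bound of Theorem 4.

### 6.2 Lower Bound for Strong Convexity

**Theorem 5.** *Let $\ell$ be admissible, $T\ge CM$ and $\mathcal X=[-G/(16\gamma),G/(16\gamma)]$. For each feedback type and every randomized agent, some adversary using $G$-Lipschitz, $\gamma$-strongly convex losses forces*

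$$\mathbb E\operatorname{Reg}_T\ge c\,\frac{G^2}\gamma\,\ell\ln\frac TM.$$

*For non-increasing $p$, this holds with $L$ in place of $\ell$.*

*Proof.* Rescale so that $G=2$, $\gamma=1$ and $\mathcal X=[-1/8,1/8]$. Use

$$f_t(x)=\tfrac12(x-q_t)^2,\qquad q_t=\kappa x_t-\xi_t.$$

Take $\kappa=0$ when functions or gradient maps are revealed, and $\kappa=1$ when gradient values are revealed. In each case the feedback depends only on $\xi_t$.

Let $b_0=160000$, and let $\bar q_b$ be the mean of $q_t$ over the first $b$ blocks. Set $u_b=0$ for $b\le b_0$ and $u_b=\Pi(\bar q_{b-1})$ afterwards. In block $b$, choose $o_t=\kappa x_t-u_b$. Then

$$q_t=u_b-(\xi_t-o_t),\qquad \mathbb E[q_t\mid\mathcal H_t]=u_b,$$

and hence $\mathbb Ef_t(x_t)\ge\mathbb Ef_t(u_b)$.

Let $\mathcal L_b$ be the total loss function of the first $b$ blocks. For $b\ge b_0$, its minimizer on $\mathcal X$ is $u_{b+1}$. Telescoping gives

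$$\mathbb E\operatorname{Reg}_T\ge\sum_{b\ge b_0}\mathbb E\big[\mathcal L_b(u_b)-\mathcal L_b(u_{b+1})\big].\tag{8}$$

Each bracket is nonnegative. For a complete block it is at least $\frac{b\ell}2(u_b-u_{b+1})^2$.

The martingale $U_b=-\sum_{i\le b}Z_i/(\ell\max\{i,b_0\})$ has second moment at most $25/(8b_0)$. By Doob's inequality, the event $\mathcal E=\{\max_b|U_b|\le1/8\}$ fails with probability at most $1/800$. On $\mathcal E$, induction gives $\bar q_b=U_b$ for every complete block $b\ge b_0$. Thus $u_{b+1}-u_b=-Z_b/(b\ell)$ for complete blocks $b>b_0$.

For a good block, (7) gives

$$\mathbb E[Z_b^2\mathbf 1_{\mathcal E}]\ge\frac{\ell^2}{256}-\frac{25\ell^2}{16\cdot800}=\frac{\ell^2}{512}.$$

So each good block $b>b_0$ contributes at least $\ell/(1024b)$ to (8). These include all $b$ with $2b_0M/\ell\le b\le T/\ell$. Summing proves the bound, and Lemma 4 gives the last assertion. ∎

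**Corollary 4.** *Let $p$ be non-increasing with $p_1<1$, and let $T\ge CM^2$. If $p$ is $\theta$-regular, then for each feedback type the minimax regrets, taken in the worst case over Euclidean domains, are*

$$\Theta_\theta\big(GR\sqrt{LT}\big)\qquad\text{and}\qquad\Theta_\theta\Big(\frac{G^2}{\gamma}L\ln T\Big).$$

*If instead $p$ is supported on $\{1,\dots,d\}$, the same rates hold up to factors $O(\log^2d)$ and $O(\log^4d)$, respectively.*

## 7 Conclusion

For non-increasing random delays without time stamps, regret is governed by the time needed to detect recent feedback among older reports. This time can be polynomially smaller than the mean delay, and it is finite even when the mean is infinite.

Several questions remain open. Our algorithms need to know the delay law, and we do not know whether the factor $\Gamma$ is necessary for irregular laws. Our lower bounds use an adversary that observes the decisions, so smaller regret may be possible against oblivious losses. Finally, the logarithmic guarantee is Euclidean, and we have not extended it to relative strong convexity.

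## A Theoretical Preparation

We use three classical facts about analytic functions on the unit disc [16].

**(F1)** If $\operatorname{Re}u>0$ and $u(0)=1$, then $u(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)$ for a probability measure $\nu$ on the circle. The density of $\nu$ is the boundary value of $\operatorname{Re}u$, and $\nu(\{1\})=\lim_{r\uparrow1}\frac{1-r}2\operatorname{Re}u(r)$. The singular part of $\nu$ is carried by the points where $\operatorname{Re}u\to\infty$ radially.

**(F2)** A function with positive real part belongs to $H^a$ for every $0<a<1$. It is also outer: its log-modulus is the Poisson integral of its boundary log-modulus.

**(F3)** A function in $H^{1/2}$ with integrable boundary values belongs to $H^1$. Its Taylor coefficients are then the Fourier coefficients of its boundary values.

Under Assumption 1, the function

$$\frac{(1-z)P(z)}z=\sum_{j\ge1}(p_j-p_{j+1})(1-z^j)$$

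has positive real part in the disc. So does its reciprocal, which we call $V$. By (F2), $P(z)/z$ is a quotient of outer functions and is therefore outer.

The Poisson kernel at $r\in(0,1)$ is

$$\mathcal K_r=\frac{1-r^2}{(1-r)^2+rs^2}.$$

## B Proofs for Theorems 1–3

### B.1 Proof of Lemma 1

Fix an integer $\ell\ge1$ and let $r=1-1/(2\ell)$. Since $P(r)\ge r^\ell F(\ell)\ge F(\ell)/2$, and by the formula for $\mathcal K_r$,

$$V(r)\le\frac{4\ell}{F(\ell)},\qquad s^{-2}\le10\ell\,\mathcal K_r\quad\text{on }\{s>1/(2\ell)\}.\tag{9}$$

For $a\in[1/2,1)$, the harmonic function $\operatorname{Re}V^a$ is at least $\cos(\pi a/2)|V|^a\ge(1-a)|V|^a$. Fatou's lemma gives $\oint|V|^a\mathcal K_r\le V(r)^a/(1-a)$. Since $\ln(1+x)\le2x^a$, every $\lambda\ge0$ satisfies

$$\oint\ln\Big(1+\lambda\frac{|V|}{V(r)}\Big)\mathcal K_r\le\frac{2\lambda^a}{1-a}.\tag{10}$$

On the circle, $\beta=\sqrt{LN}\,s^2|V|$. We split the integral defining $J$ according to $s$.

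*The region $s>1/L$.* Take $\ell=L$. By (9) and $F(L)\ge L^{-1/2}$,

$$\ln(1+\beta)\le\ln(L^2s^2)+\ln\big(1+4|V|/V(r)\big).$$

The first term contributes $O(L)$ by direct integration. The second contributes $O(L)$ by (9) and (10) with $a=1/2$.

*The region $1/(2\ell_i)<s\le1/\ell_i$, where $\ell_i=2^iL$ and $i\ge0$.* Let $N_i$ be the supremum of $N$ on this region, and put

$$u_i=\frac{\sqrt{N_i}}{\sqrt L\,F(\ell_i)}.$$

Taking $\ell=\ell_i$ in (9) gives $\beta\le4\cdot2^{-i}u_i|V|/V(r)$. Apply (10) with $1-a=1/(2i+2)$. Since $2^{i(1-a)}\le\sqrt2$, the contribution to $J$ is at most

$$CL(i+1)u_i^a\le\sqrt2\,CL(i+1)(u_i+2^{-i}).$$

The last inequality follows by considering $u_i\ge2^{-i}$ and $u_i<2^{-i}$ separately.

Finally, $N\le2|1-P|\le2\,\mathbb E\min\{2,d_1s\}$. Splitting the values of $d_1$ at $\ell_0,\dots,\ell_i$ gives

$$N_i\le4\Big(2^{-i}+\sum_{j=0}^i2^{j-i}\big(1-F(\ell_j)\big)\Big),\qquad\text{so}\qquad u_i\le2\Big(2^{-i/2}+\sum_{j=0}^i2^{(j-i)/2}v_j\Big).$$

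Hence $\sum_i(i+1)u_i\le C\Gamma$, and $J\le C\Gamma L$. ∎

### B.2 Proof of Lemma 2

*The spectral measure.* Let $\phi=hP$. This is a bounded analytic function with $\phi(0)=0$ and boundary modulus $1/(1+\beta)$, so $|\phi|<1$ in the disc. The function $\phi/z$ is outer and positive on $(0,1)$. Hence

$$\ln\frac r{\phi(r)}=\oint\mathcal K_r\ln(1+\beta).$$

For $r\ge1/2$ we have $\mathcal K_r/(1-r)\le4/s^2$, and this ratio tends to $2/s^2$. Dominated convergence gives

$$\lim_{r\uparrow1}\frac{1-\phi(r)}{1-r}=1+2J=\tau.$$

Apply (F1) to

$$\frac{1+\phi}{1-\phi}=1+\frac2\tau WP.$$

The resulting measure $\nu$ has an atom of mass $1/\tau$ at $1$. Its density is $\rho=(1-|\phi|^2)/|1-\phi|^2$. Since $p_1,p_2>0$, we have $N>0$ except at $z=1$, so $\rho>0$ almost everywhere.

Write $WP=\sum_{j\ge1}K_jz^j$. Then

$$K_j=\tau\int\bar\zeta^j\,d\nu\qquad(j\ge1).\tag{11}$$

*The signal.* By (1), for $t\le T$,

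$$\hat S_t=\sum_{k<t}K_{t-k}a_k+e_t,$$

where $e_t$ is the coefficient of $z^t$ in $W\Xi$ and

$$\Xi(z)=\sum_{k\le T}g_kz^k\big(z^{d_k}-P(z)\big).$$

Put $a(z)=\sum_{t\le T}a_tz^t$. By (11), and keeping only the atom at $1$ and the density of $\nu$,

$$\sum_{k<t\le T}K_{t-k}\langle a_t,a_k\rangle=\frac\tau2\int\|a\|^2d\nu-\frac\tau2\sum_t\|a_t\|^2\ge\frac12\|S_T\|^2+\frac\tau2\oint\rho\|a\|^2-\frac\tau2\sum_t\|a_t\|^2.\tag{12}$$

*The noise.* For fixed $z$ on the circle, the summands of $\Xi(z)$ are martingale differences. Therefore $\mathbb E\|\Xi\|^2=N\sum_t\mathbb E\|g_t\|^2$. Moreover, since $\ln(1+\beta)\ge2\beta/(2+\beta)$,

$$\frac{|W|^2N}\rho=\frac{\tau^2|h|^2N}{1-|\phi|^2}=\frac{\tau^2}{Ls^2}\cdot\frac\beta{2+\beta}\le\frac{\tau^2\ln(1+\beta)}{2Ls^2}.\tag{13}$$

It follows that

$$\mathbb E\oint\frac{\|W\Xi\|^2}\rho\le\frac{\tau^2J}{2L}\sum_t\mathbb E\|g_t\|^2.\tag{14}$$

Since $\oint\rho\le1$, Cauchy–Schwarz shows that $W\Xi$ is almost surely integrable on the circle. It lies in $H^{1/2}$, because $h$ and $\Xi$ are bounded and $1/(1-\phi)$ has positive real part. By (F3) and Young's inequality,

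$$\Big|\sum_{t\le T}\langle a_t,e_t\rangle\Big|\le\oint\|a\|\,\|W\Xi\|\le\frac\tau2\oint\rho\|a\|^2+\frac1{2\tau}\oint\frac{\|W\Xi\|^2}\rho.$$

This bound is pathwise, so it allows $a_t$ to depend on earlier delays. Its first term cancels against (12), leaving

$$Q_T\le\frac\tau2\sum_t\|a_t\|^2+\frac1{2\tau}\oint\frac{\|W\Xi\|^2}\rho.$$

Take expectations and apply (14). ∎

### B.3 Proof of Lemma 3

The function $\ln|h|$ is the Poisson integral of a continuous function. Hence $|\phi|$ extends continuously to the closed disc, and it is less than $1$ except at $z=1$. By (F1), the atom at $1$ is the entire singular part of $\nu$. Equation (11) and the Riemann–Lebesgue lemma give $K_j\to1$.

On the circle, $p_1|z-P|^2\le\mathbb E|z^{d_1}-P|^2=N$. By (13), Cauchy–Schwarz and (F3), the function $W\cdot(z-P)$ lies in $H^1$. Its coefficients $w_{j-1}-K_j$ therefore tend to zero. ∎

## C Proofs for Theorems 4 and 5

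### C.1 Proof of Lemma 4

The claim is trivial if $L\le660$. Otherwise let $k=L-1$. Then $F(k)<k^{-1/2}\le1/2$ and $p_k\le F(k)/k\le k^{-3/2}$. Thus

$$\sum_{j\le k}p_jr_j\le2F(k)^2\le2/k.$$

For $j>k$ we have $r_j\le\min\{1,p_k/\Pr[d_1\ge j]\}$. Comparing the sum with an integral,

$$\sum_{j>k}p_jr_j\le\int_0^1\min\{1,p_k/y\}\,dy=p_k\ln(e/p_k)\le2/k.$$

Hence $\chi+F(k)^2\le5/k$. Since $\ell-1\le k/660$, the length $\ell$ is admissible. ∎

### C.2 Proof of Lemma 5

Let $\mathcal P$ contain the agent's random seed and everything that has happened through the decision $x_{t_0}$. This includes the identities of delivered items, but not $\varepsilon$ or future delivery times.

For $t_0<t<t_0+\ell$, let $A_t=(A_t^+,A_t^-)$ count the arriving items of each sign, and let $A$ be the sequence of these pairs. Every decision in the block is a function of $(\mathcal P,A)$. Jensen's and Pinsker's inequalities give

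$$\mathbb E\,m_t^2\le\mathbb E\big(\mathbb E[\varepsilon\mid\mathcal P,A]\big)^2\le2I(\varepsilon;A\mid\mathcal P).\tag{15}$$

We bound the mutual information by comparing the arrivals with Poisson counts.

*The reference law.* Put $\pi_k^\pm=(1\pm\mu_k)/2\in[1/4,3/4]$ and

$$\bar\lambda_t^\pm=\sum_{k<t_0}\pi_k^\pm p_{t-k}+\frac12\sum_{t_0\le k<t}p_{t-k}.$$

These numbers are $\mathcal P$-measurable. Since the block is good, $\bar\lambda_t^\pm\ge F(t-1)/4\ge1/8$.

Let $\mathcal G_t$ be the full history just before the delivery at $t$, including $\varepsilon$ and the set of pending items. Mutual information is at most the expected divergence from any $\mathcal P$-measurable reference law. The chain rule and convexity of relative entropy then give

$$I(\varepsilon;A\mid\mathcal P)\le\sum_{t_0<t<t_0+\ell}\mathbb E\,\mathrm{KL}\Big(\operatorname{law}(A_t\mid\mathcal G_t)\,\Big\|\,\mathrm{Po}(\bar\lambda_t^+)\otimes\mathrm{Po}(\bar\lambda_t^-)\Big).\tag{16}$$

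*Poisson approximation.* Given $\mathcal G_t$, each pending item $k$ arrives independently with probability $r_{t-k}$. Thus $A_t^+$ and $A_t^-$ are independent Bernoulli sums, with means

$$\lambda_t^\pm=\sum_{k<t}\mathbf 1[\xi_k=\pm1]\,\mathbf 1[d_k\ge t-k]\,r_{t-k}.$$

For a sum $X$ of independent Bernoulli variables with parameters $\alpha_i$ and total mean $\lambda$,

$$\mathrm{KL}(X\|\mathrm{Po}(\bar\lambda))=\mathrm{KL}(X\|\mathrm{Po}(\lambda))+\lambda\ln\frac\lambda{\bar\lambda}-\lambda+\bar\lambda\le\sum_i\alpha_i^2+\frac{(\lambda-\bar\lambda)^2}{\bar\lambda}.\tag{17}$$

The bound on the first term follows from $\mathrm{KL}(\mathrm{Ber}(\alpha)\|\mathrm{Po}(\alpha))\le\alpha^2$ and data processing, as in [17]. Over both signs, the expected sum of squared parameters is at most $\sum_j\Pr[d_1\ge j]r_j^2=\chi$.

*Fluctuation of the means.* We have

$$\lambda_t^\pm-\bar\lambda_t^\pm=\sum_{k<t}\Big(\mathbf 1[\xi_k=\pm1]\mathbf 1[d_k\ge t-k]r_{t-k}-\pi_k^\pm p_{t-k}\Big)+\sum_{t_0\le k<t}\Big(\pi_k^\pm-\frac12\Big)p_{t-k}.$$

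The first sum consists of martingale differences for the filtration that reveals $(\xi_k,d_k)$ at step $k$. Its second moment is at most $\sum_kp_{t-k}r_{t-k}\le\chi$. The second sum has absolute value at most $F(\ell-1)/4$. Hence

$$\mathbb E(\lambda_t^\pm-\bar\lambda_t^\pm)^2\le2\chi+F(\ell-1)^2/8.$$

By (17), each term of (16) is at most $33\chi+2F(\ell-1)^2$. Admissibility gives $I(\varepsilon;A\mid\mathcal P)\le1/4$, and (15) completes the proof. ∎
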